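# Late invaders slow down stochastic replicator dynamics: Polynomial limits to Aitchison-to-Euclidean Wasserstein contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the stochastic replicator equation with unit noise intensities. Let $\kappa(t)$ be the best constant with which the Euclidean Wasserstein distance of two solutions at time $t$ is bounded by the Aitchison–Wasserstein distance of their initial laws. Lehmann stated that $\kappa$ decays exponentially for the payoff matrices $-\lambda\,\mathrm{id}+u\otimes\mathbf 1+\mathbf 1\otimes v$, $\lambda>0$. We show that no payoff matrix achieves a decay faster than $t^{-1/2}$. For Lehmann's matrices with an interior Nash equilibrium we find the exact order of $\kappa$ in every dimension. It is $t^{-1/2}$, $t^{-1/2}\sqrt{\ln t}$ or $t^{-1/4-1/(2\theta)}$, according as the largest pairwise invasion rate $\theta$ is below, equal to or above $2$. For the same matrices, the optimal rate is $1/t$ if one of the two solutions is stationary.

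**Contents**

1. Introduction and outline
2. A primer on the replicator diffusion in log-ratio coordinates
3. A lower bound for every payoff matrix
4. Sharp rates for the cross-entropy Langevin dynamic
5. Relaxation to the Dirichlet distribution

## 1. Introduction and outline

Seen through the Aitchison geometry of the simplex, stochastic replicator dynamics are Brownian motions with a bounded drift [11]. This note determines limits on how fast they can forget their initial law.

Let $\Delta$ be the open unit simplex in $\mathbb R^n$, $n\ge2$, and put $g^{-1}(p)=\operatorname{diag}(p)-p\otimes p$. For a payoff matrix $A=(a_{ij})$, the model of Fudenberg and Harris [6] with unit noise is

$$dY_t=g^{-1}(Y_t)AY_t\,dt+g^{-1}(Y_t)\circ dB_t. \tag{1}$$

Any other common noise intensity reduces to this one by rescaling time and $A$. We write $\mu_t$ for the law of $Y_t$. The quadratic Wasserstein distances for the Aitchison and the Euclidean metric are denoted by $W_A$ and $W_\Delta$.

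Lehmann [11, Theorem 25] showed that (1) never contracts $W_A$ exponentially, and that it is non-expansive in $W_A$ exactly when

$$a_{ij}=-\lambda\delta_{ij}+u_i+v_j \tag{2}$$

for some $\lambda\ge0$ and $u,v\in\mathbb R^n$. To recover a rate, he measured the outcome in the weaker distance $W_\Delta$. This amounts to estimating

$$\kappa(t):=\sup_{\mu_0\ne\mu_0'}\frac{W_\Delta(\mu_t,\mu_t')}{W_A(\mu_0,\mu_0')}, \tag{3}$$

where the initial laws have finite Aitchison second moments. His Theorem 25 asserts $\kappa(t)\le e^{-\lambda t}$ under (2), and his Proposition 20 asserts the analogue with one stationary solution. Both proofs deduce exponential decay from an inequality $f(t)\le f_0-2\lambda\int_0^tf$. Gronwall's lemma does not allow a negative kernel, and we will see that both assertions fail. The characterization (2) is not affected.

The correct rate is governed by the numbers $a_{ij}-a_{jj}$, the rates at which a rare type $i$ invades type $j$. Set

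$$\theta:=\max_{i\ne j}(a_{ij}-a_{jj})\ \text{ if none of these rates is negative},\qquad \theta:=\infty\ \text{ otherwise}, \tag{4}$$

and

$$\omega_\theta(t):=\begin{cases}t^{-1/2},&0\le\theta<2,\\ t^{-1/2}\sqrt{\ln t},&\theta=2,\\ t^{-1/4-1/(2\theta)},&2<\theta\le\infty.\end{cases} \tag{5}$$

Here is the heuristic behind (5). An invader of initial frequency $e^{-\theta t}$ becomes visible at time $t$, give or take $\sqrt t$. A unit Aitchison shift of the initial state therefore moves mass of order $t^{-1/2}$ from the boundary to the interior. This mass must cross small frequencies $p$, where the probability per unit of $\ln p$ is only about $t^{-1/2}+p^\theta$. The resulting transport cost is

$$\int_0^{p_0}\frac{p\,dp}{\sqrt t+t\,p^\theta}\asymp\omega_\theta(t)^2\qquad(0<\theta<\infty,\ 0<p_0\le1), \tag{6}$$

as one sees by splitting the integral at $p=t^{-1/(2\theta)}$.

Earlier work addresses related but different questions. Hofbauer and Imhof [7] characterized the games with an invariant Dirichlet law. For permanent games and small noise, Benaïm, Hofbauer and Sandholm [3] proved exponential convergence in total variation, with a prefactor that blows up at the boundary; see [14] for interacting replicators. Criteria for exponential contraction within a single Wasserstein distance are given, for instance, in [5, 12, 13]. We know of no earlier lower bound for (3).

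Section 2 fixes notation. In Section 3 we prove $\kappa\ge c\,\omega_\theta$ for every payoff matrix. Section 4 contains the main result, the matching upper bound for the matrices (2) with $\lambda>0$ and an interior Nash equilibrium. Section 5 shows that for these matrices the optimal rate towards equilibrium is $1/t$.

## 2. A primer on the replicator diffusion in log-ratio coordinates

Let $H=\{x\in\mathbb R^n:\sum_ix_i=0\}$. The softmax map $\operatorname{sfm}_i(x)=e^{x_i}/\sum_je^{x_j}$ is a bijection $H\to\Delta$ with inverse $\operatorname{clr}$. The Aitchison distance is $d_A(p,q)=\|\operatorname{clr}p-\operatorname{clr}q\|$. The Jacobian of $\operatorname{sfm}$ is $g^{-1}$, and $0\le g^{-1}\le\mathrm{id}$, so $W_\Delta\le W_A$. We identify $x\in H$ with $p=\operatorname{sfm}(x)$ and note that $p_i\le e^{x_i}$.

The process $X=\operatorname{clr}Y$ solves $dX_t=\operatorname{pr}_H(AY_t)\,dt+dB_t$, where from now on $B$ is a standard Brownian motion on $H$. We write $L$, $P_t$ and $\rho_t(x,y)$ for its generator, semigroup and Lebesgue transition density. The closed ball of radius $M$ in $H$ is $\mathbb B_M$. Constants $c,C>0$ may change from line to line. They depend on $A$ and on fixed auxiliary exponents, but never on time or on the starting point.

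Under (2) with $\lambda>0$, put $\beta=\operatorname{pr}_Hu+\frac\lambda n\mathbf 1$. Then $X$ is the Langevin diffusion

$$dX_t=(\beta-\lambda Y_t)\,dt+dB_t=-\nabla V(X_t)\,dt+dB_t,\qquad V=-\sum_i\beta_i\ln p_i. \tag{7}$$

The potential is convex, since $\nabla^2V=\lambda g^{-1}$.

An interior Nash equilibrium exists exactly when all $\beta_i>0$, and it is then $p^*=\beta/\lambda$. In that case $\pi\propto e^{-2V}$ is a reversible probability density, namely that of the Dirichlet law with parameter $\alpha=2\beta$. Moreover

$$a_{ij}-a_{jj}=\lambda+\beta_i-\beta_j=\alpha_i+\sum_{k\ne i,j}\beta_k\qquad(i\neq j). \tag{8}$$

Thus $\theta=\max_i\alpha_i$ for $n=2$, whereas $\theta>\max_i\alpha_i$ for $n\ge3$.

The derivative $J_{s,t}\colon H\to H$ of the flow of (7) solves $\partial_tJ_{s,t}=-\lambda g^{-1}(Y_t)J_{s,t}$ with $J_{s,s}=\mathrm{id}$. In particular $\|J_{s,t}\|\le1$. Put $J_t=J_{0,t}$ and $\xi_t=\|g^{-1}(Y_t)J_t\|$. For fixed $x$ and $t$ and a random variable $F\ge0$, define

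$$\|F\|_*:=\big\|\mathbb E_x[F\mid X_t]\big\|_{L^2}=\sup\big\{\mathbb E_x[\psi(X_t)F]:\ \psi\ge0,\ \mathbb E_x\psi(X_t)^2\le1\big\}.$$

This functional is monotone, subadditive and at most $\|F\|_{L^2}$.

**Lemma 1.** *Under (2) with $\lambda>0$ we have $\kappa(t)\le\bar\kappa(t):=\sup_x\|\xi_t\|_*$.*

*Proof.* Let $\nu_\tau$ be the law of $Y_t$ when $X_0=x+\tau(x'-x)$. The curve $(\nu_\tau)_{\tau\in[0,1]}$ solves the continuity equation with velocity $\mathbb E[g^{-1}(Y_t)J_t(x'-x)\mid Y_t]$. The Wasserstein length of such a curve is at most the integral of the $L^2(\nu_\tau)$-norms of its velocity [1, Theorem 8.3.1]. Hence $W_\Delta(\nu_0,\nu_1)\le\bar\kappa(t)\|x-x'\|$. Square this and integrate against an optimal coupling of the initial laws. ∎

## 3. A lower bound for every payoff matrix

**Theorem 2 (Universal lower bound).** *For every $n\ge2$ and every $A\in\mathbb R^{n\times n}$ there is $c>0$ such that, for all large $t$,*

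$$\kappa(t)\ge c\,\omega_\theta(t)\ge c\,t^{-1/2}.$$

*Proof.* **Reduction to an edge.** Fix $i\ne j$. Put $r=a_{ij}-a_{jj}$, $r'=a_{ji}-a_{ii}$ and $\sigma(z)=e^z/(1+e^z)$. On the edge spanned by $i$ and $j$ we have $Y^i=\sigma(Z)$, where

$$dZ_t=b(Z_t)\,dt+\sqrt2\,dB'_t,\qquad b=r(1-\sigma)-r'\sigma,$$

and $B'$ is a real Brownian motion. In this proof $\rho_t$ denotes the transition density of $Z$.

Start (1) at the point with weights proportional to $e^z$ for $i$, to $1$ for $j$ and to $\varepsilon$ for all other types. The points belonging to $z$ and $z'$ have Aitchison distance at most $|z-z'|$. The coefficients of (1) are Lipschitz on the closed simplex, so we may let $\varepsilon\to0$. It follows that the laws of $\sigma(Z_t)$ for the starting points $z,z'$ have Wasserstein distance at most $\kappa(t)|z-z'|$.

For smooth $f$ on $[0,1]$ put $\Phi(z)=\mathbb E_zf(\sigma(Z_t))$. Taylor's formula under an optimal coupling gives $\Phi'(z)^2\le\kappa(t)^2\,\mathbb E_zf'(\sigma(Z_t))^2$. This is the easy half of Kuwada's duality [10]. Integrating over an interval $I=[z_-,z_+]$ yields

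$$\big(\Phi(z_+)-\Phi(z_-)\big)^2\le\kappa(t)^2\,|I|\int f'(\sigma(y))^2\,o(y)\,dy,\qquad o(y):=\int_I\rho_t(z,y)\,dz. \tag{9}$$

We will choose $I$ of length $2K\sqrt t$ and a constant $y_0>0$ such that, for large $t$,

$$\mathbb P_{z_-}(Z_t\le-\sqrt t)\ge\tfrac34,\qquad\mathbb P_{z_+}(Z_t\ge-y_0)\ge\tfrac34. \tag{10}$$

Fix $K$ so that the event $\Omega_0=\{\sup_{s\le t}\sqrt2|B'_s|\le(K-3)\sqrt t\}$ has probability at least $7/8$.

**The case $r>0$.** Take $z_\pm=-rt\pm K\sqrt t$. Below $-\sqrt t$ we have $|b-r|\le Ce^{-\sqrt t}$. Hence on $\Omega_0$ the path from $z_-$ stays below $-\sqrt t$ up to time $t$, while the path from $z_+$ reaches $-\sqrt t$ before time $t-3\sqrt t/r$.

Choose $y_1>0$ with $b\ge r/2$ on $(-\infty,-y_1]$. After reaching $-\sqrt t$, the second path dominates a Brownian motion with drift $r/2$ that is reflected downwards at $-y_1$. In the remaining time this drift amounts to at least $\frac32\sqrt t$, and the loss due to reflection has an exponential tail. This proves (10) for large $y_0$.

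Next we claim that, for $y\le0$,

$$o(y)\le C\big(1+\sqrt t\,\sigma(y)^r\big),\qquad\text{and}\qquad o(y)\le C\ \text{ if }r'<0. \tag{11}$$

The diffusion is reversible for the density $w=\sigma^r(1-\sigma)^{r'}$, so $o(y)=w(y)\,\mathbb E_y[(\mathbf 1_I/w)(Z_t)]$. The function $\Sigma(y)=\int_y^0dz/w(z)$ is nonnegative and harmonic on $(-\infty,0)$. There it satisfies $\mathbf 1_I/w\le C\Sigma$ and $w\Sigma\le C$. Thus the paths that avoid $0$ contribute at most $C$ to $o(y)$. By the strong Markov property and reversibility, the others contribute at most

$$\frac{w(y)}{w(0)}\sup_{s>0}\int_I\rho_s(z,0)\,dz\le Cw(y)\sqrt t.$$

Here we used that $\rho_s(z,0)\le C$ for $|z|\ge1$, as the drift is bounded. If $r'<0$, we use $\Sigma(y)=\int_y^\infty dz/w(z)$ instead. It is finite and harmonic on the whole line, so the first estimate covers all paths. This proves (11).

**The case $r,r'\le0$.** Take $z_\pm=\pm K\sqrt t$. We have $b\ge-Ce^{-\sqrt t}$ above $\sqrt t$ and $b\le Ce^{-\sqrt t}$ below $-\sqrt t$. On $\Omega_0$ the two paths stay in these respective regions, which gives (10). Since $b'\ge0$, the flow expands distances, and so $o\le1$.

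**Conclusion.** Let $p_0=\sigma(-y_0)$, and let $0\le\chi\le1$ be smooth with support in $(e^{-\sqrt t},p_0)$. If $0<\theta<\infty$, choose the pair with $r=\theta$ and take

$$f'(p)=\frac{\chi(p)\,p}{1+\sqrt t\,p^\theta}.$$

By (10), the left side of (9) is at least $\frac14(\int f')^2$. By (11) and $dy\le2\,dp/p$, the right side is at most $C\kappa(t)^2\sqrt t\int f'$. Letting $\chi\uparrow1$ and using (6) gives the claim.

If $\theta\in\{0,\infty\}$, some pair has $r,r'\le0$ or $r>0>r'$. Then $o\le C$ on $(-\infty,0]$, and the choice $f'(p)=\chi(p)p$ gives $\kappa(t)^2\ge c\,t^{-1/2}$. ∎

**Remark.** Without noise there is no uniform decay at all. Let a deterministic solution pass through a fixed non-stationary point at time $t$, and compare it with its time shift by $\varepsilon$. The initial Aitchison distance is at most $C\varepsilon$, while the Euclidean distance at time $t$ is at least $c\varepsilon$. So the exponential estimate in [11, Corollary 24] fails as well.

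## 4. Sharp rates for the cross-entropy Langevin dynamic

Theorem 2 only used a single edge. We now show that under (2), given an interior equilibrium, no configuration of several rare types is worse.

**Theorem 3 (Optimal contraction rates).** *Let $A$ satisfy (2) with $\lambda>0$. Then, as $t\to\infty$:*

*(i) $\kappa(t)\le Ct^{-1/4}$. In particular $\kappa(t)\asymp t^{-1/4}$ if $|u_i-u_j|>\lambda$ for some $i,j$.*

*(ii) If $A$ has an interior Nash equilibrium $p^*$, then*

$$\kappa(t)\asymp\omega_\theta(t),\qquad\text{where }\theta=\lambda\big(1+\max_ip_i^*-\min_ip_i^*\big).$$

**Example.** For $A=-\lambda\,\mathrm{id}$ we have $\theta=\lambda$. Beyond $\lambda=2$, stronger selection therefore gives a worse exponent. The matrices behind Figures 2(b) and 2(c) of [11] have $u=(0,3,6)$ and $\lambda=5$ and $10$. Their rates are $t^{-1/4}$ and $t^{-9/32}$.

The lower bounds are contained in Theorem 2, so by Lemma 1 it remains to estimate $\bar\kappa$. For (ii) we use induction on $n$. Paths on which some type has stayed rare are compared with a smaller game. The remaining paths are controlled by the Dirichlet mass that earlier invasions have already built up.

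### 4.1. Smoothing and local equilibrium

Since $V$ is convex, the reverse Poincaré inequality [2, Theorem 4.7.2] holds for bounded $f$:

$$\|\nabla P_tf\|^2\le t^{-1}\big(P_tf^2-(P_tf)^2\big). \tag{12}$$

**Lemma 4.** *For $t\ge2$ we have $\|\partial_tP_tf\|_\infty\le Ct^{-1/2}\|f\|_\infty$, and hence $\|\partial_t\rho_t(x,\cdot)\|_{L^1}\le Ct^{-1/2}$.*

*Proof.* The field $w_t=\nabla P_tf$ satisfies

$$w_t=P_1w_{t-1}-\int_0^1P_s(\nabla^2V\,w_{t-s})\,ds.$$

Applying (12) to each term, and then to $w$ itself, gives $\|\nabla w_t\|_\infty\le Ct^{-1/2}\|f\|_\infty$. As $\nabla V$ is bounded, the same bound holds for $LP_tf$. ∎

*Proof of Theorem 3(i).* For $h\in H$ we have $\frac d{ds}\|J_sh\|^2\le-2\lambda\|g^{-1}(Y_s)J_sh\|^2$. This is the infinitesimal form of the co-coercivity used in [11]. Hence $e_s(x):=\mathbb E_x\xi_s^2$ satisfies $\int_0^\infty e_s(x)\,ds\le C$. Moreover $e_t\le P_se_{t-s}$, because $\|J_s\|\le1$.

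Let $\bar\rho$ be the supremum of $\rho_s(x,\cdot)$ over $s\in[t/2,t/2+\sqrt t]$. Lemma 4 gives $\int\bar\rho\le C$. Averaging over these $s$, we find

$$\|\xi_t\|_*^2\le e_t(x)\le t^{-1/2}\int\bar\rho(y)\int_0^\infty e_s(y)\,ds\,dy\le Ct^{-1/2}.\qquad∎$$

For the rest of the note we assume (2) with all $\beta_i>0$. Being log-concave, $\pi$ satisfies a Poincaré inequality [4].

**Lemma 5.** *Let $m(t)=\mathbb P_x(X_t\in\mathbb B_1)/\pi(\mathbb B_1)$. For $t\ge2$ and $M\ge1$:*

*(a) $|\rho_t(x,y)/\pi(y)-1|\le Ce^{C\|x\|+C\|y\|-ct}$.*

*(b) $\mathbb E_x\|J_t\|\le Ce^{C\|x\|-ct}$, and this also holds for $t<2$.*

*(c) $|m'(t)|\le Ct^{-1/2}$ and $\int_{\mathbb B_M}|\rho_t(x,y)-m(t)\pi(y)|\,dy\le CMt^{-1/2}$.*

*Proof.* By reversibility and boundedness of the drift,

$$\|\rho_1(x,\cdot)/\pi\|^2_{L^2(\pi)}=\rho_2(x,x)/\pi(x)\le Ce^{C\|x\|}.$$

Together with the spectral gap this gives (a).

Put $k=\lambda\min_ip_i$. On $H$ we have $\lambda g^{-1}\ge k\,\mathrm{id}$, so $\|J_t\|\le\exp(-\int_0^tk(X_s)\,ds)$. The spectrum of $-L+k$ in $L^2(\pi)$ is bounded away from zero. Otherwise, by the Poincaré inequality, normalized functions of vanishing energy would accumulate at $\pm1$, forcing $\pi(k)=0$. Now (b) follows from the Feynman–Kac formula and the $L^2$ bound above.

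The first part of (c) is Lemma 4. For the second, let $|\psi|\le1$ be supported in $\mathbb B_M$ and put $f=\psi-\pi(\psi)\mathbf 1_{\mathbb B_1}/\pi(\mathbb B_1)$. Since $\pi(f)=0$, we have $|P_sf|\le C\min(1,e^{CM-cs})$ on $\mathbb B_M$. Thus $\int_0^\infty|P_sf|\,ds\le CM$ on $\mathbb B_M$. The strong Markov property at the entrance time of $\mathbb B_M$ extends this bound to all of $H$. Lemma 4, applied to $\int_0^\infty P_sf\,ds$, gives $|P_tf|\le CMt^{-1/2}$. Take the supremum over $\psi$. ∎

### 4.2. Two types

Let $n=2$ and use the coordinate $Z=X^1-X^2$. Then $J_t\in(0,1]$ is a scalar and $\xi_t=2\sigma'(Z_t)J_t$. Put $T(y)=\mathbb P_z(Z_t>y)$ and $\rho=\rho_t(z,\cdot)$. Differentiating $\mathbb E_zf(Z_t)$ in $z$ shows that

$$j(y):=\partial_zT(y)=\rho(y)\,\mathbb E_z[J_t\mid Z_t=y].$$

Hence $0\le j\le\rho$, and $j^2\le T(1-T)/t$ by (12).

The function $h=\rho/\pi$ is unimodal. Indeed, the kernels of one-dimensional diffusions are totally positive [9]. They therefore do not increase the number of sign changes, and they keep the sign pattern when that number is preserved [8, Chapter 5]. Consequently $P_t$ maps indicators of intervals to unimodal functions. By reversibility, $h$ is a pointwise limit of positive multiples of such functions.

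So for each $y$ we have $h\le h(y)$ on one of the two half-lines ending at $y$. Integrating against $\pi$ gives $T(y)(1-T(y))\le h(y)$. Altogether $j^2/\rho\le\min\{t^{-1/2},(t\pi)^{-1}\}$. Since $\pi\propto\sigma^{\alpha_1}(1-\sigma)^{\alpha_2}$, formulas (6) and (8) give

$$\bar\kappa(t)^2=\sup_z4\int\sigma'^2\,\frac{j^2}{\rho}\,dy\le C\int\frac{\sigma'(y)^2\,dy}{\sqrt t+t\pi(y)}\le C\omega_\theta(t)^2.$$

### 4.3. Removing a rare type

Now let $n\ge3$. Fix a type $l$ and let $S$ be the set of the other types. Describe $x\in H$ by $\eta=\frac n{n-1}x_l$ and by its orthogonal projection $x^S$ onto $H\cap\{x_l=0\}$. Then

$$p_l=e^\eta\prod_{k\in S}p_k^{1/(n-1)}\le\phi(\eta):=\min(1,e^\eta).$$

The game restricted to $S$ is again of the form (2), with $\beta_k^S=\beta_k+\beta_l/(n-1)>0$. We mark its objects by $S$. Its frequencies are $q_k=p_k/(1-p_l)$, and we set $q_l=0$. Then $\|p-q\|\le2p_l$ and

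$$V=V^S-\beta_l\eta-\lambda\ln(1-p_l),\qquad\pi=\mathrm{const}\cdot e^{\alpha_l\eta}\,\pi^S(x^S)\,(1-p_l)^{2\lambda}. \tag{13}$$

Let $\mathbb P=\mathbb P_x$, and let $\mathbb Q$ be the law of the Langevin diffusion from $x$ with potential $V^S-\beta_l\eta$. Its drift is $\beta-\lambda q$. Under $\mathbb Q$, the process $X^S$ is the replicator diffusion of the smaller game, and $\eta$ is an independent Brownian motion with drift $b=\frac n{n-1}\beta_l$ and variance parameter $\frac n{n-1}$. We measure the influence of type $l$ by

$$I_l(s)=\phi(\eta_0)+\phi(\eta_s)+\int_0^s\phi(\eta_\tau)\,d\tau,\qquad D_l(s)=\{I_l(s)\le\tfrac12\}.$$

Finally, $\xi^S_t$ denotes the functional $\xi_t$ of the smaller game, evaluated on the path $X^S$.

**Lemma 6 (Decoupling).**

*(a) On $D_l(s)$, the density of $\mathbb P$ with respect to $\mathbb Q$ up to time $s$ lies in $[c,C]$.*

*(b) $\xi_t\le\xi_t^S+CI_l(t)$.*

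*(c) $\|\xi_t^S\mathbf 1_{D_l(t)}\|_*\le C\bar\kappa^S(t)$.*

*Proof.* By the formulas of Girsanov and Itô, the density of $\mathbb P$ with respect to Wiener measure is

$$\exp\Big(V(X_0)-V(X_s)-\int_0^s\Theta(Y_\tau)\,d\tau\Big),\qquad2\Theta(p)=\|\beta-\lambda p\|^2-\lambda(1-\|p\|^2).$$

For $\mathbb Q$, replace $V$ by $V^S-\beta_l\eta$ and $p$ by $q$. As $\Theta$ is Lipschitz on the simplex, (13) gives (a).

The coefficient matrices $g^{-1}(p)$ and $g^{-1}(q)$ differ by at most $Cp_l$, and both derivative flows consist of contractions. Duhamel's formula gives (b).

For (c), note that $D_l(t)$ depends only on $\eta$. For $\psi\ge0$, part (a) and independence under $\mathbb Q$ give

$$\mathbb E[\psi(X_t)\xi^S_t\mathbf 1_{D_l(t)}]\le C\,\mathbb E_{\mathbb Q}\big[\psi(X_t)\mathbf 1_{D_l(t)}\,\mathbb E_{\mathbb Q}[\xi_t^S\mid X_t^S]\big]\le C\bar\kappa^S(t)\,\mathbb E_{\mathbb Q}[\psi(X_t)^2\mathbf 1_{D_l(t)}]^{1/2}.$$

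Apply (a) once more to return to $\mathbb P$. ∎

Write $S_l$ for the complement of $l$. Since $\xi_t\le\|J_t\|\le1$, part (b), applied to a type minimizing $I_l(t)$, yields

$$\xi_t\le\sum_l\xi_t^{S_l}\mathbf 1_{D_l(t)}+CF,\qquad F:=\min\{\|J_t\|,I_1(t),\dots,I_n(t)\}. \tag{14}$$

To estimate $F$ we need the law of the population shortly before $l$ invades. The next lemma also shows that a substantial flow of invasions at time $t$ forces a substantial mass to be in equilibrium already.

**Lemma 7 (Entrance law).** *For all large $t$ and all $x$ and $l$ there is $\delta\in[0,Ct^{-1/2}]$ with the following property. Let $M\ge1$ and $s\in[t/2,t]$ with $t-s\le M$. Then the measure $\nu=\mathbb P(D_l(s),\,X_s\in\cdot\cap\mathbb B_M)$ is a sum of nonnegative measures $\nu_1,\nu_2$ with*

$$\nu_1\le C\delta\,e^{-\alpha_l\eta}\pi,\qquad\nu_1(H)\le CM\delta,\qquad\nu_2(H)\le CM^2/t.$$

*Moreover, either $\nu_1=0$, or $\rho_t(x,\cdot)\ge c\,t\delta^2\pi$ on $\mathbb B_M$.*

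*Proof.* Let $\varphi_s$ be the Gaussian density of $\eta_s$ under $\mathbb Q$. Let $m^S$ be the function of Lemma 5 for the smaller game, and set $\delta=\varphi_t(0)m^S(t)$. For $s\in[t/2,t]$ we have $\varphi_s\le Ct^{-1/2}$, and the space and time derivatives of $\varphi_s$ are at most $C/t$ in absolute value. With Lemma 5(c) this gives

$$|\varphi_s(y)m^S(s)-\delta|\le C(|y|+t-s)/t. \tag{15}$$

The measure $\nu$ is carried by $\{|\eta|\le2M,\ \|x^S\|\le M,\ p_l\le\frac12\}$. By Lemma 6(a) its density is at most $C\varphi_s\otimes\rho^S_s$. We replace first $\rho_s^S$ by $m^S(s)\pi^S$, and then $\varphi_sm^S(s)$ by $\delta$. By Lemma 5(c) and (15), each replacement costs mass at most $CM^2/t$. In view of (13), this gives the decomposition.

Let $C_1\ge1$ be a large constant. If $t\delta<C_1M$, then $\nu(H)\le CM^2/t$ and we take $\nu_1=0$. So assume $t\delta\ge C_1M$. Then $\varphi_t(0)\ge c/t$, which for large $t$ forces $\eta_0\le-bt/2$. Fix $y_0$ with $e^{1-y_0}(2+6/b)\le\frac12$, and put

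$$\mathcal K=\{-y_0-1\le\eta\le-y_0,\ \|x^S\|\le1\}.$$

Let $s'\in[t/2,t]$, and condition $\mathbb Q$ on $\eta_{s'}=y\in[-y_0-1,-y_0]$. The path $\tau\mapsto\eta_{s'-\tau}-y$ is then a Brownian bridge plus a linear function of slope at most $-b/3$. By the linear-barrier formula, the bridge stays below $1+b\tau/6$ with probability at least $1-e^{-b/6}$. On that event $\eta_{s'-\tau}\le1-y_0-b\tau/6$ for all $\tau$, so $D_l(s')$ holds.

Put $w=c_1t\delta$, with $c_1$ small and $C_1$ large. Lemma 6(a) and (15) now give

$$\mathbb P\big(D_l(s'),\,X_{s'}\in\mathcal K\big)\ge c\delta\qquad\text{for }s'\in[t-w,t].$$

On every path, the times $s'$ at which this event occurs have total length at most $e^{y_0+1}$, by the definition of $I_l$. Integrating over $[t-w,t-w/2]$, we see that $X$ hits $\mathcal K$ by time $t-w/2$ with probability at least $c\delta w$.

The remaining time is at least $c_1C_1M/2$. For large $C_1$, Lemma 5(a) shows that the transition density from $\mathcal K$ over such a time is at least $\pi/2$ on $\mathbb B_M$. The strong Markov property completes the proof. ∎

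### 4.4. The last invader

We next show that $F$ is negligible unless the last invasion takes place close to time $t$. Working with a random time scale avoids logarithmic losses.

**Lemma 8 (Localization).** *There is a constant $K\ge1$ such that for all $x$ and $t\ge1$ one can find a random type $\ell$, a random integer $\mathsf N\ge1$, and functionals $G_N\ge0$ of the path on $[(t-N)^+,t]$, with the following properties.*

*(a) The expectation of $G_N$ is at most $Ce^{-cN}$, whatever the state at time $(t-N)^+$. On $\{\mathsf N=N\}$ we have $F\le G_N$.*

*(b) Let $s=t-KN\ge0$. On $\{\mathsf N=N,\ell=l\}$ the event $D_l(s)$ holds, $\|X_s\|+\|X_t\|\le CN$, and*

$$F\le2\phi(\eta_t)+\int_s^t\phi(\eta_\tau)\,d\tau.$$

*Proof.* Let $b_0=\min_k\beta_k$ and $0<\varepsilon\le\min(b_0,1)/4$. Let $R\ge1$ be the least integer such that $\|B_t-B_s\|\le\varepsilon\max(R,t-s)$ for all $s\le t$. Put $\tilde X_s=x+\beta s+B_s$, so that $X_s=\tilde X_s-\lambda\int_0^sY_\tau\,d\tau$. Let $z=\min_k\tilde X_t^k$, let $\ell$ attain this minimum, and set $\mathsf N=\max(R,\lceil|z|\rceil)$.

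We claim that for all $k$ and $s\le t$,

$$X_s^k\ge\min(\tilde X_s^k,-d)-C,\qquad d:=2\varepsilon(R+t-s). \tag{16}$$

Choose $K_0>0$ with $\lambda e^{-K_0}\le b_0/2$, so that the drift of $X^k$ is at least $b_0/2$ below $-K_0$. We may suppose $X^k_s<-K_0-d$. Note that $\|B_s-B_\tau\|\le d+\varepsilon(s-\tau)$ for $\tau\le s$. As long as $X^k<-K_0$ on $(\tau,s]$, we therefore get

$$X_\tau^k\le X_s^k+d-\tfrac{b_0}4(s-\tau)<-K_0-\tfrac{b_0}4(s-\tau).$$

By continuity this holds for all $\tau\le s$. Hence $\lambda\int_0^sY^k_\tau\,d\tau\le2$, which proves (16).

We have $\tilde X_s^k\ge z-\lambda(t-s)-\varepsilon(R+t-s)$, and $\|y\|\le2n\max_ky_k^-$ for $y\in H$. Thus (16) gives $\|X_s\|\le C(\mathsf N+t-s)$. In the other direction, $X^\ell_s\le\tilde X^\ell_s\le z+\varepsilon R-b_0(t-s)/2$. Since $\phi(\eta)\le e^{x_l}$, it follows that

$$I_\ell(s)\le Ce^{z+\varepsilon R-b_0(t-s)/2},\qquad s\le t. \tag{17}$$

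As $\phi(\eta_t)\ge e^{-C\mathsf N}$, a large $K$ ensures $I_\ell(t-K\mathsf N)\le\frac12\phi(\eta_t)$. This implies (b).

For (a) we distinguish three cases on $\{\mathsf N=N\}$.

- If $N=R$, minimality of $R$ forces $\sup_{s\in[(t-N)^+,t]}\|B_t-B_s\|\ge\varepsilon(N-1)$. So $F$ is at most the indicator of this event, whose probability is at most $Ce^{-cN}$.
- If $N>R$ and $z<0$, then (17) gives $F\le Ce^{-N/2}$.
- If $N>R$ and $z>0$, then $N/2\le N-1<z\le\lambda t/n$, because $\sum_k\tilde X_t^k=\lambda t$. Hence $s_1=t-N/(2\lambda+2)$ is nonnegative, and $\tilde X^k_{s_1}\ge-1$ for all $k$. By (16),
$$F\le\|J_{s_1,t}\|\,\mathbf 1\{\|X_{s_1}\|\le C+6n\varepsilon N\}.$$
By Lemma 5(b), the right side has conditional expectation at most $Ce^{-cN}$, once $\varepsilon$ is fixed small enough.

Let $G_N$ be the sum of the three bounds, omitting the last one if $s_1<0$. ∎

**Proposition 9.** *Let $\varepsilon>0$, and let $\gamma\ge1$ satisfy $2\gamma>\max_l\alpha_l$. Then, for large $t$ and uniformly in $x$,*

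$$\mathbb E F^\varepsilon\le Ct^{-1/2}\qquad\text{and}\qquad\|F^\gamma\|_*\le Ct^{-1/2}.$$

*Proof.* As $F\le1$, we may assume $\varepsilon\le1$. Let $\psi(X_t)=\mathbb E[F^\gamma\mid X_t]$, so that $0\le\psi\le1$ and $\|F^\gamma\|_*^2=\mathbb E[\psi(X_t)F^\gamma]$. We split both expectations over the events $\{\mathsf N=N,\ell=l\}$. By Lemma 8(a), the terms with $KN>t/2$ sum to at most $Ce^{-ct}$.

For each remaining term, apply Lemma 7 with $s=t-KN$ and with $M=CN\ge KN$ as in Lemma 8(b). By the Markov property, its contribution to $\mathbb EF^\varepsilon$ is at most

$$C\nu(H)e^{-c\varepsilon N}\le CN^2e^{-c\varepsilon N}t^{-1/2}.$$

Summation proves the first claim.

For the second, put $\psi_N=\psi\mathbf 1_{\mathbb B_M}$ and $\Xi=\phi(\eta_t)^\gamma+\int_s^t\phi(\eta_\tau)^\gamma\,d\tau$. On our event, Lemma 8 and Jensen's inequality give $F^\gamma\le\min(G_N,CN^\gamma\Xi)$. The part $\nu_2$ therefore contributes at most $CN^2e^{-cN}/t$.

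Write $\mathbb E_{\nu_1}$ for the integral over paths started at time $s$ from $\nu_1$. For $0<a<\frac12$, Hölder's inequality bounds the contribution of $\nu_1$ by

$$CN^\gamma\,\mathbb E_{\nu_1}[G_N]^a\;\mathbb E_{\nu_1}\big[\psi_N(X_t)^{1/(1-a)}\,\Xi\big]^{1-a}. \tag{18}$$

The first integral is at most $CN\delta e^{-cN}$.

To bound the second, let $U=e^{-\alpha_l\eta}$. From (7) and $\alpha_l=2\beta_l$ we compute $LU=\frac n{n-1}\lambda\alpha_l\,p_l\,U$. Since $p_l\le\phi(\eta)$, we have $LU\le\zeta U+C_\zeta$ for every $\zeta>0$. By reversibility, the distribution of $X_\tau$ under $\mathbb E_{\nu_1}$ thus has $\pi$-density at most

$$C\delta P_{\tau-s}U\le C_\zeta\,\delta\,e^{\zeta KN}(1+U),\qquad s\le\tau\le t.$$

Let $k=2(1-a)$, with conjugate exponent $k'$. By (13), the density of $\eta$ under $\pi$ is at most $Ce^{\alpha_l\eta}$. Hence $(1+U)\phi^\gamma\in L^{k'}(\pi)$ as soon as $k'(\alpha_l-\gamma)<\alpha_l$. Because $2\gamma>\alpha_l$, we can fix $a$ so small that this holds. As $P_{t-\tau}$ contracts $L^k(\pi)$, we obtain

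$$\mathbb E_{\nu_1}\big[\psi_N(X_t)^{1/(1-a)}\phi(\eta_\tau)^\gamma\big]\le C_\zeta\,\delta\,e^{\zeta KN}\|\psi_N\|_{L^2(\pi)}^{1/(1-a)}.$$

For small $\zeta$, expression (18) is therefore at most $Ce^{-cN}\delta\|\psi_N\|_{L^2(\pi)}$.

Unless $\nu_1=0$, the last assertion of Lemma 7 gives $\delta\|\psi_N\|_{L^2(\pi)}\le Ct^{-1/2}\|F^\gamma\|_*$. Summing over $N$ and $l$, we arrive at

$$\|F^\gamma\|_*^2\le Ct^{-1}+Ct^{-1/2}\|F^\gamma\|_*,$$

which proves the second claim. ∎

*Proof of Theorem 3(ii).* The formula for $\theta$ follows from (8). We show $\bar\kappa\le C\omega_\theta$ by induction on $n$, starting from Section 4.2. Let $n\ge3$. Every smaller game has an interior equilibrium and $\theta^S\le\theta$. By (14), Lemma 6(c) and the induction hypothesis, it suffices to prove $\|F\|_*\le C\omega_\theta(t)$.

Recall from (8) that $\max_l\alpha_l<\theta$. If $\theta\le2$, Proposition 9 applies with $\gamma=1$ and we are done. If $\theta>2$, choose $\gamma>1$ with $\max_l\alpha_l<2\gamma<\theta$. Set $\varepsilon=2-4\gamma/\theta$ and $z=t^{-1/(4\gamma)}$. Distinguishing $F\le z$ from $F>z$ gives

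$$F\le z^{1-\varepsilon/2}F^{\varepsilon/2}+z^{1-\gamma}F^\gamma.$$

Hence, by Proposition 9,

$$\|F\|_*\le Ct^{-1/4-1/(2\theta)}+Ct^{-1/4-1/(4\gamma)}\le C\omega_\theta(t).\qquad∎$$

**Remark.** For matrices (2) with $\lambda>0$ that have no interior equilibrium and satisfy $|u_i-u_j|\le\lambda$ for all $i,j$, we have only shown $c\,\omega_\theta(t)\le\kappa(t)\le Ct^{-1/4}$. Outside the class (2) we claim no upper bound.

## 5. Relaxation to the Dirichlet distribution

We finally turn to the setting of [11, Proposition 20], in which one solution is stationary. The rate is then faster and has no phase transition, but it is still polynomial. The proof combines known inequalities.

**Theorem 10 (Optimal rate towards equilibrium).** *Let $A$ satisfy (2) with $\lambda>0$ and have an interior Nash equilibrium. Let $\pi$ be the invariant Dirichlet law. Then, as $t\to\infty$,*

$$\sup_{\mu_0\ne\pi}\frac{W_\Delta(\mu_t,\pi)}{W_A(\mu_0,\pi)}\asymp\frac1t.$$

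*Proof.* For the lower bound, start at a point $x$ with $x_1=-(\lambda+1)t$ and $\|x\|\le Ct$. Then $W_A(\mu_0,\pi)\le Ct$. Since $X_t^1\le-t+B_t^1$, we have $\mathbb EY_t^1\to0$, and so $W_\Delta(\mu_t,\pi)\ge p_1^*-o(1)$.

For the upper bound, let $h=d\mu_t/d\pi$. The curve $(\mu_t)$ is the $W_A$-gradient flow of half the entropy relative to $\pi$, which is geodesically convex. The slope along such a flow at time $t$ is at most $1/t$ times the initial distance to the minimizer [1, Theorems 4.3.2 and 11.2.1]. Together with the Poincaré inequality this gives

$$\mathcal H:=\int(\sqrt h-1)^2\,d\pi\le2\operatorname{Var}_\pi\sqrt h\le C\int\frac{\|\nabla h\|^2}h\,d\pi\le\frac C{t^2}\,W_A^2(\mu_0,\pi).$$

Consider the probability density $\tilde h=\min(h,4)+\pi((h-4)^+)$. The elementary inequalities $(h-4)^+\le4(\sqrt h-1)^2$ and $(\min(h,4)-1)^2\le9(\sqrt h-1)^2$ give

$$\|h-\tilde h\|_{L^1(\pi)}\le8\mathcal H,\qquad\operatorname{Var}_\pi\tilde h\le9\mathcal H.$$

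As $\Delta$ is bounded, the first estimate yields $W_\Delta^2(h\pi,\tilde h\pi)\le C\mathcal H$. A Poincaré inequality with constant $C_P$ implies $W_A^2(\tilde h\pi,\pi)\le2C_P\operatorname{Var}_\pi\tilde h$ [12, Theorem 1.1]. Since $W_\Delta\le W_A$, the triangle inequality gives $W_\Delta^2(\mu_t,\pi)\le C\mathcal H$. ∎
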